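\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tb}{{\overline{\theta}}}
\newcommand{\eb}{{\overline{\eta}}}
\newcommand{\nm}[1]{\left\|#1\right\|_\infty}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of the limit theorem behind dominance tests for linear combinations of risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
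Lando and Oliveira test stochastic dominance between two linear combinations of i.i.d.\ risks by comparing weighted convolutions of one empirical distribution function. Their main theorem gives the Gaussian limit of such a convolution. We derive it from Donsker's theorem by a telescoping sum and one triangle inequality, using only that convolution of distribution functions is commutative and does not increase the supremum norm. The underlying distribution may have atoms, and the same inequality justifies the bootstrap. We then deduce the asymptotic properties of both tests. Along the way we correct the diagonal terms of the original covariance formula and the condition under which the test statistic has a degenerate limit.
\end{abstract}

\section{Introduction}

Pooling independent losses with infinite mean can make the average loss stochastically larger. This was shown for Pareto-type risks by \citet{CEW}, and \citet{CHSZ} gave conditions under which two linear combinations are stochastically ordered. Since such conditions involve an unknown distribution, \citet{LO} proposed to test the ordering directly. Their procedures rest on their Theorem~12, a functional central limit theorem for the plug-in estimator of the distribution of a weighted sum.

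There are two established ways of reaching a theorem of this kind. The first treats the estimator as a family of $V$-statistics and appeals to the theory of $U$-processes \citep{Silverman,AG}, where the work lies in controlling the process uniformly in its argument. The second differentiates the convolution map and applies the functional delta method. This is the approach of \citet{Pitts} and \citet{BZ} to compound distributions, which is the closest earlier work. Here the work lies in a quadratic remainder, usually handled by approximating the limiting path with step functions; see also \citet[Lemma~20.10]{vdV}. \citet{LO} take the second way. They iterate a chain rule, and then identify the limit through multiple integrals against a Brownian bridge. The proof of their Proposition~11 discards the remainder without an estimate. One is needed, because a direction $h_t$ for which $F+th_t$ is a distribution function may have total variation of order $1/t$.

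The purpose of this note is to give a complete proof that needs less than either approach. In its almost sure form, Donsker's theorem already exhibits the limiting path as a uniform limit of multiples of differences of distribution functions. Freezing one term of that sequence, and exchanging the two factors of a convolution, controls the remainder in one line, namely \eqref{eq:key}. There is no approximation to construct, and no chain rule, stochastic integral or maximal inequality. The only limit theorem used is the case of a single summand, which the original proof also assumes. The individual devices are classical: telescoping of convolution powers is used by \citet{Pitts}, the three-term comparison is in the spirit of the treatment of the Wilcoxon functional by \citet{Gill}, and the coupling for the bootstrap is that of \citet{BF}. Our contribution is the reduction of the proof to these steps.

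Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:est} states the limit theorem, and Section~\ref{sec:test} applies it to the two tests. The proofs are collected in the Appendix, where part~\ref{ap:main} contains the whole proof of the main theorem.

\section{Notation and preliminaries}\label{sec:prelim}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with cumulative distribution function (CDF) $F$, and let $\F_n$ be the empirical CDF of a sample of size $n$. For a bounded Borel function $h$, a number $a>0$ and a CDF $M$, put
$$
h^{[a]}(x)=h(x/a),\qquad (h*M)(x)=\int h(x-v)\,dM(v).
$$
Since $h*M$ is an average of translates of $h$,
\begin{equation}\label{eq:contr}
\nm{h*M}\le\nm h .
\end{equation}
If $G$ is also a CDF, then $G*M=M*G$ is the CDF of a sum of independent variables. Hence, for CDFs $G,M,M'$,
\begin{equation}\label{eq:swap}
\nm{G*M-G*M'}=\nm{(M-M')*G}\le\nm{M-M'}.
\end{equation}

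We recall Donsker's theorem in its almost sure form.

\begin{theorem}[\citealp{SW}, Theorem~3.1.1]\label{thm:donsker}
On a suitable probability space there are a Brownian bridge $\B$ with continuous paths and, for each $n$, the empirical CDF $\U_n$ of $n$ independent uniform variables on $(0,1)$, such that, almost surely,
$$
\sup_{0\le u\le1}\left|\sqrt n\,(\U_n(u)-u)-\B(u)\right|\to0 .
$$
\end{theorem}

By the quantile transformation, $\U_n\circ G$ is a version of the empirical CDF of a sample from $G$, for any CDF $G$. We write $\B_F=\B\circ F$, and denote by $\rightsquigarrow$ weak convergence in $\ell^\infty(\R)$. Our processes are c\`adl\`ag and their limits have separable range, so weak convergence depends only on their laws \citep[Section~1.7]{VW}. It therefore follows from almost sure uniform convergence of versions.

\section{Estimating the distribution of a weighted sum}\label{sec:est}

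Fix $\tb=(\theta_1,\ldots,\theta_s)\in(0,+\infty)^s$ and, for a CDF $G$, let
$$
L_\tb(G)=G^{[\theta_1]}*\cdots*G^{[\theta_s]}.
$$
Then $F_\tb=L_\tb(F)$ is the CDF of $\sum_j\theta_jX_j$, and $\F_{n,\tb}=L_\tb(\F_n)$ is its plug-in estimator. Let $\tb_{-j}$ be $\tb$ with its $j$-th coordinate deleted, an empty convolution being the CDF of the constant $0$. Define the bounded linear map
$$
h\mapsto L'_\tb(F;h)=\sum_{j=1}^s h^{[\theta_j]}*F_{\tb_{-j}} .
$$
The following deterministic statement serves both the estimator and its bootstrap version.

\begin{proposition}\label{prop:key}
Let $G_n$ and $K_n$ be CDFs converging uniformly to $F$, and let $r_n$ be real numbers. If $h_n=r_n(G_n-K_n)$ converges uniformly to $h$, then $r_n\left(L_\tb(G_n)-L_\tb(K_n)\right)$ converges uniformly to $L'_\tb(F;h)$.
\end{proposition}

The case $K_n=F$ says that $L_\tb$, as a map on the set of CDFs, has Hadamard derivative $L'_\tb(F;\cdot)$ at $F$. We can now state the main result. It is Theorem~12 of \citet{LO}, without their assumption that $F$ is continuous and with the correction explained in Remark~\ref{rem:cov}.

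\begin{theorem}\label{thm:main}
Let $F$ be any CDF and $\tb\in(0,+\infty)^s$. Then $\HH^F_\tb=L'_\tb(F;\B_F)$ is a centred Gaussian process, and the following hold.
\begin{enumerate}
\item $\sqrt n\,(\F_{n,\tb}-F_\tb)\rightsquigarrow\HH^F_\tb$, jointly for any finite collection of weight vectors.
\item For every $x\in\R$,
$$
\HH^F_\tb(x)=\sum_{j=1}^s\int\B_F\left(\tfrac{x-v}{\theta_j}\right)dF_{\tb_{-j}}(v).
$$
\item $\Cov\big(\HH^F_\tb(x),\HH^F_\tb(y)\big)=\sum_{j,k}\Omega_{j,k}(x,y)$, where, for all $j$ and $k$,
$$
\Omega_{j,k}(x,y)=\int F_{\tb_{-j}}(x-\theta_ju)\,F_{\tb_{-k}}(y-\theta_ku)\,dF(u)-F_\tb(x)F_\tb(y).
$$
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:cov}
For $j=k$, \citet{LO} print the integrand $F_{\tb_{-j}}(x\wedge y-\theta_ju)$, which is incorrect for $s\ge2$. If $\tb=(1,1)$ and $F$ is continuous and symmetric about $0$, it gives $\Var\HH^F_\tb(0)=2/3$. The true value is $\Var(2F(-X))=1/3$, familiar from the Wilcoxon signed-rank statistic. Their formula for sample means (Corollary~14) agrees with assertion~3 above.
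\end{remark}

\section{Testing dominance between weighted sums}\label{sec:test}

In this section $F$ is continuous, as in \citet{LO}. Given a second vector $\eb\in(0,+\infty)^t$, put
$$
\delta=F_\tb-F_\eb,\qquad \Z^F=\HH^F_\tb-\HH^F_\eb .
$$
By dominated convergence, both extend continuously to $[-\infty,+\infty]$, with value $0$ at the endpoints. Maxima are taken over this compact interval unless otherwise indicated. The null hypothesis $\mathcal H_0:\sum_j\theta_jX_j\ge_{st}\sum_k\eta_kX_k$ means that $\delta\le0$, and $\mathcal H_1$ is its negation. The test statistic is
$$
T_n=\sup_x\left(\F_{n,\tb}(x)-\F_{n,\eb}(x)\right).
$$
This is the statistic used in the proof of Theorem~15 of \citet{LO}. Their statements display the two-sided norm, which after scaling by $\sqrt n$ diverges whenever $\delta\not\equiv0$, even under $\mathcal H_0$.

Let $\Gamma=\{x\in[-\infty,+\infty]:\delta(x)=0\}$ be the contact set. We write $F\in\mathcal H_0^{<}$ if $F\in\mathcal H_0$ and $F_\tb$ takes only the values $0$ and $1$ on $\Gamma$. By the \emph{Cauchy case} we mean that $F$ is the standard Cauchy CDF $\C$ and each weight vector sums to $1$, so that $\delta\equiv0$. The null limit has the usual form for a supremum; see \citet{CCR} for the general theory.

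\begin{theorem}\label{thm:null}
If $F\in\mathcal H_0$, then $\sqrt n\,T_n\to_d\max_\Gamma\Z^F$. Moreover:
\begin{enumerate}
\item if $F\in\mathcal H_0^{<}$, then $\sqrt n\,T_n\to_p0$;
\item in the Cauchy case, $\sqrt n\,T_n\to_d\max\Z^\C$ and $\sqrt n\,\|\F_{n,\tb}-\F_{n,\eb}\|_\infty\to_d\|\Z^\C\|_\infty$.
\end{enumerate}
\end{theorem}

Assertion~1 is stated by \citet{LO} under the condition that $\delta<0$ almost everywhere. That condition is not sufficient, since a single contact point can contribute to the limit.

\begin{example}\label{ex:contact}
For $\tb=(\frac12,\frac12)$ and $\eb=(1)$, there is an analytic CDF $F$ such that $\delta<0$ outside a finite set and $P(\max_\Gamma\Z^F>y)>0$ for every $y>0$.
\end{example}

To pass from limit laws to critical values, we need those laws to be regular.

\begin{proposition}\label{prop:reg}
Suppose that $\tb$ is not a permutation of $\eb$. Then the CDF of $\|\Z^F\|_\infty$ is continuous on $\R$ and strictly increasing on $[0,+\infty)$. In the Cauchy case, the same holds for $\max\Z^\C$.
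\end{proposition}

\subsection{The test calibrated on the Cauchy distribution}

Assume that each weight vector sums to $1$ and that $\tb$ is not a permutation of $\eb$ (otherwise $T_n\equiv0$). For $\alpha\in(0,1)$, the first test rejects when $\sqrt n\,T_n\ge c_{\alpha,n}$, where $c_{\alpha,n}$ is the $(1-\alpha)$-quantile of $\sqrt n\,T_n$ under sampling from $\C$.

\begin{proposition}\label{prop:cauchy}
The rejection probability tends to $\alpha$ if $F=\C$, to $0$ if $F\in\mathcal H_0^{<}$, and to $1$ if $F\in\mathcal H_1$.
\end{proposition}

As in \citet{LO}, no bound on the level of this test is claimed on the rest of $\mathcal H_0$.

\subsection{The bootstrap test}

The second test, modelled on \citet{BD}, allows arbitrary positive weights. Let $\F_n^b$ be the empirical CDF of $n$ draws from $\F_n$, and set
$$
\mathcal G_n^b=\sqrt n\left(L_\tb(\F_n^b)-\F_{n,\tb}\right)-\sqrt n\left(L_\eb(\F_n^b)-\F_{n,\eb}\right).
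$$
For $\alpha\in(0,1)$, the test rejects when $\sqrt n\,T_n>c^b_{\alpha,n}$, the $(1-\alpha)$-quantile of $\|\mathcal G_n^b\|_\infty$ given the data.

\begin{proposition}\label{prop:boot}
For almost every data sequence, $\mathcal G_n^b\rightsquigarrow\Z^F$ conditionally on the data. The rejection probability has a limit, which is at most $\alpha$ if $F\in\mathcal H_0$ and equals $1$ if $F\in\mathcal H_1$.
\end{proposition}

\appendix
\section{Proofs}

\subsection{The main theorem}\label{ap:main}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Replacing $K_n$ by $G_n$ in one factor at a time gives
$$
r_n\left(L_\tb(G_n)-L_\tb(K_n)\right)=\sum_{j=1}^s h_n^{[\theta_j]}*M_{n,j},
$$
where $M_{n,j}$ is the convolution of the CDFs $G_n^{[\theta_i]}$, $i<j$, and $K_n^{[\theta_i]}$, $i>j$. Fix $j$, and write $g_n=h_n^{[\theta_j]}$, $g=h^{[\theta_j]}$, $M_n=M_{n,j}$ and $M=F_{\tb_{-j}}$. Applying \eqref{eq:swap} to one factor at a time shows that $\nm{M_n-M}\to0$.

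Now freeze an index $m$, and pass from $g_n*M_n$ to $g*M$ through $g_m*M_n$ and $g_m*M$. The first and last steps are bounded by \eqref{eq:contr}. The middle step is bounded by \eqref{eq:swap}, because $g_m$ is $r_m$ times a difference of two CDFs. Thus
\begin{equation}\label{eq:key}
\nm{g_n*M_n-g*M}\le\nm{h_n-h_m}+2|r_m|\nm{M_n-M}+\nm{h_m-h}.
\end{equation}
As $n\to\infty$, the right side tends to $2\nm{h_m-h}$, which is arbitrarily small for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the version $\F_n=\U_n\circ F$. By Theorem~\ref{thm:donsker}, almost surely $\sqrt n\,(\F_n-F)\to\B_F$ uniformly, and so $\F_n\to F$ uniformly. Proposition~\ref{prop:key}, with $G_n=\F_n$, $K_n=F$ and $r_n=\sqrt n$, shows that almost surely
\begin{equation}\label{eq:as}
\nm{\sqrt n\,(\F_{n,\tb}-F_\tb)-\HH^F_\tb}\to0\quad\text{for every }\tb .
\end{equation}
The limit is the image of $\B$ under a bounded linear map on $C[0,1]$, so it is centred Gaussian with separable range. This proves assertion~1, and assertion~2 is the definition of $L'_\tb$.

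The process $I_X(x)=\mathbb I_{\{X\le x\}}$ has the same covariance as $\B_F$, namely $F(x\wedge y)-F(x)F(y)$. Since $L'_\tb(F;h)(x)$ is the integral of $h$ against a fixed finite measure, Fubini's theorem shows that $\HH^F_\tb$ has the same covariance as
$$
L'_\tb(F;I_X)(x)=\sum_{j=1}^sF_{\tb_{-j}}(x-\theta_jX).
$$
Each summand has mean $F_\tb(x)$, which gives assertion~3.
\end{proof}

\subsection{The tests}

The covariance argument just given, applied to $L'_\tb-L'_\eb$, shows that
\begin{equation}\label{eq:psi}
\Cov\big(\Z^F(x),\Z^F(y)\big)=\Cov\big(\psi_x(X),\psi_y(X)\big),
\end{equation}
where $\psi_x(u)=\sum_jF_{\tb_{-j}}(x-\theta_ju)-\sum_kF_{\eb_{-k}}(x-\eta_ku)$.

\begin{proof}[Proof of Theorem~\ref{thm:null}]
For the versions in \eqref{eq:as}, almost surely $\sqrt n\,T_n=\max(\Z^F+\sqrt n\,\delta)+o(1)$. Let $x_n$ attain this maximum. As $\delta\le0$,
$$
0\le\max_\Gamma\Z^F\le\Z^F(x_n)+\sqrt n\,\delta(x_n)\le\Z^F(x_n).
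$$
Since $\Z^F$ is bounded, $\delta(x_n)\to0$, so every limit point of $(x_n)$ lies in $\Gamma$. Hence $\limsup\Z^F(x_n)\le\max_\Gamma\Z^F$, and $\sqrt n\,T_n\to\max_\Gamma\Z^F$.

If $F_\tb(x)=\int F((x-v)/\theta_j)\,dF_{\tb_{-j}}(v)$ equals $0$ or $1$, so does the integrand, $F_{\tb_{-j}}$-almost everywhere. Then $\HH^F_\tb(x)=0$, because $\B(0)=\B(1)=0$. The same applies to $\eb$, which proves assertion~1. Assertion~2 follows from \eqref{eq:as} and $\delta\equiv0$.
\end{proof}

\begin{proof}[Proof of the claim in Example~\ref{ex:contact}]
Let $Y$ have the skewed stable law with characteristic function $\exp(-|\tau|-\frac i\pi\tau\log|\tau|)$. The mean of two independent copies is distributed as $Y+c$, where $c=(\log2)/\pi$. The CDF $S$ of $Y$ is analytic, since the characteristic function decays exponentially, and is therefore strictly increasing. Also, $x^2S'(x)\to c_\pm>0$ as $x\to\pm\infty$ \citep[Theorem~1.2]{Nolan}. For $X=Y+\lambda\varepsilon$, with $\varepsilon$ an independent fair sign, $\delta$ becomes
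$$
\delta_\lambda(x)=\tfrac14S(x-c-\lambda)+\tfrac12S(x-c)+\tfrac14S(x-c+\lambda)-\tfrac12S(x-\lambda)-\tfrac12S(x+\lambda).
$$
We have $\delta_0<0$ on $\R$, while $\delta_\lambda(\lambda/2)\to\frac14$ as $\lambda\to\infty$. Moreover, $x^2\delta_\lambda(x)\to-c\,c_\pm<0$ as $x\to\pm\infty$, uniformly for bounded $\lambda$. So the set of $\lambda\ge0$ such that $\delta_\lambda(x)\ge0$ for some real $x$ is closed and nonempty, and its least element $\lambda_0$ is positive.

Take $\lambda=\lambda_0$. By continuity, $\delta\le0$ and $\delta(x_0)=0$ for some real $x_0$. Being analytic and negative in the tails, $\delta$ has finitely many real zeros. Finally, $\psi_{x_0}(X)=2F(2x_0-X)-\mathbb I_{\{X\le x_0\}}$ is not almost surely constant. By \eqref{eq:psi}, $\Z^F(x_0)$ is a nondegenerate normal variable, and the claim follows.
\end{proof}

For the critical values we use the following form of a theorem of Tsirelson; see \citet[Theorem~11.1]{DLS}.
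\begin{quote}
(G) Let $Z$ be a centred Gaussian process with continuous paths on a compact metric space, with zero variance at some point and positive variance at another. Then the CDFs of $\max Z$ and $\max|Z|$ are continuous and strictly increasing on $(0,+\infty)$.
\end{quote}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
By (G), the first claim follows if $\sigma^2(x)=\Var\Z^F(x)$ is positive for some $x$, since this also excludes an atom of $\|\Z^F\|_\infty$ at $0$. Suppose that $\sigma\equiv0$. By \eqref{eq:psi} and right-continuity, the function $x\mapsto\psi_x(u)$ is the same for all $u$ in a set of $F$-probability one, which is uncountable. Its Fourier--Stieltjes transform at $\tau\ne0$ is
$$
\sum_j\varphi_{\tb_{-j}}(\tau)e^{i\tau\theta_ju}-\sum_k\varphi_{\eb_{-k}}(\tau)e^{i\tau\eta_ku},
$$
where $\varphi_\tb$ denotes the characteristic function of $F_\tb$. This entire function of $u$ is constant on an uncountable set, hence everywhere. Distinct exponentials are linearly independent, so the total coefficient of $e^{i\tau au}$ is zero for each $a>0$. Letting $\tau\to0$ shows that $a$ occurs equally often in $\tb$ and in $\eb$, a contradiction.

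In the Cauchy case it remains to show that $P(\max\Z^\C=0)=0$. Let $x\to-\infty$. For almost every $v>0$,
$$
\psi_x(xv)\to N(v)=\#\{j:\theta_jv>1\}-\#\{k:\eta_kv>1\},
$$
and $N$ is nonzero on some interval. The substitution $u=xv$ and Fatou's lemma give
$$
\liminf_{x\to-\infty}|x|\,E[\psi_x(X)^2]\ge\int_0^\infty\frac{N(v)^2}{\pi v^2}\,dv>0 .
$$
On the other hand, $E\psi_x(X)=O(1/|x|)$, and $\psi_x(u)=O(1/|x|)$ for fixed $u$. The unit vectors $(\psi_x-E\psi_x(X))/\sigma(x)$ of $L^2(\C)$ thus tend to zero pointwise, and hence weakly. By \eqref{eq:psi}, for any $q$ we can successively choose $q$ points at which the values of $\Z^\C$ are nondegenerate and have arbitrarily small correlations. Therefore $P(\max\Z^\C=0)\le2^{-q}$ for every $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cauchy}]
By Theorem~\ref{thm:null} and Proposition~\ref{prop:reg}, $c_{\alpha,n}$ converges to the unique $c_\alpha\in(0,+\infty)$ with $P(\max\Z^\C\ge c_\alpha)=\alpha$. The first two limits now follow from Theorem~\ref{thm:null}. Under $\mathcal H_1$, Theorem~\ref{thm:main} gives $T_n\to_p\max\delta>0$, so $\sqrt n\,T_n\to_p+\infty$.
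\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
Fix a data sequence whose empirical CDFs $F_n$ converge uniformly to $F$. By the Glivenko--Cantelli theorem, almost every sequence qualifies. Given these data, $\U_n\circ F_n$ is a version of $\F_n^b$. By Theorem~\ref{thm:donsker} and the uniform continuity of $\B$, almost surely $\sqrt n\,(\U_n\circ F_n-F_n)\to\B_F$ uniformly. Proposition~\ref{prop:key}, with $G_n=\U_n\circ F_n$ and $K_n=F_n$, yields $\mathcal G_n^b\rightsquigarrow\Z^F$.

If $\tb$ is a permutation of $\eb$, then $\mathcal H_0$ holds and the test never rejects. Otherwise, by Proposition~\ref{prop:reg}, $c^b_{\alpha,n}$ converges almost surely to the unique $c^b_\alpha\in(0,+\infty)$ with $P(\|\Z^F\|_\infty>c^b_\alpha)=\alpha$. The variable $\max_\Gamma\Z^F$ has no atom at $c^b_\alpha$, since either it is almost surely zero or (G) applies on $\Gamma$. Under $\mathcal H_0$, Theorem~\ref{thm:null} therefore shows that the rejection probability tends to
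$$
P\left(\max\nolimits_\Gamma\Z^F>c^b_\alpha\right)\le P\left(\|\Z^F\|_\infty>c^b_\alpha\right)=\alpha .
$$
Under $\mathcal H_1$ it tends to $1$, because $\sqrt n\,T_n\to_p+\infty$ as before.
\end{proof}

\end{document}
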